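# MIP reformulations of the probabilistic set covering problem with one integrality constraint on the columns

Claude

*Autonomous unpublished manuscript*

**Abstract** Saxena, Goyal and Lejeune model the probabilistic set covering problem $\min\{cx \mid \mathbb P(Ax\ge\xi)\ge p,\ x\in\{0,1\}^N\}$ as a MIP with a binary variable for each row. They note that $x$ can then be made continuous if $A$ is balanced, and that integrality of $\sum_j x_j$ is enough if $A$ has the circular ones property. We ask when one integrality constraint $wx\in\mathbb Z$ is enough for all costs, distributions and reliability levels. For every integer vector $w$ we give a necessary and sufficient condition in terms of two kinds of submatrices, odd holes and *tripods*. For $w=\mathbf 1$ the condition is that every column covers one, two or three rows of every odd hole, and that one $4\times4$ submatrix does not occur. In this case it can be tested in polynomial time. The resulting class contains the balanced matrices, the circular ones matrices, and unbalanced matrices of arbitrarily large affine TU-dimension.

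**Keywords** Probabilistic programming · Set covering · Balanced matrices · Circular ones · Mixed integer reformulations

**Mathematics Subject Classification** 90C10 · 90C15 · 90C57

## 1 Introduction

The subject of this paper is the probabilistic set covering problem of Beraldi and Ruszczyński [3],

$$\min\{cx \mid \mathbb P(Ax\ge\xi)\ge p,\ x\in\{0,1\}^N\}. \tag{PSC}$$

Here $A$ is a 0-1 matrix with rows $M$ and columns $N$, the demand $\xi$ is a random vector in $\{0,1\}^M$, $c\in\mathbb R^N$, and $0<p\le1$.

Saxena, Goyal and Lejeune [15] turn (PSC) into a mixed integer program in which binary variables $z_i$ select the rows to be covered. They record two situations in which most of the other integrality constraints can be dropped. The vector $x$ may be continuous, for all costs, distributions and values of $p$, exactly when $A$ is balanced [15, Proposition 2.5]. If $A$ has the circular ones property, it suffices that $\sum_jx_j$ be an integer [15, Proposition 2.4]. The first statement is a characterization, and rests on the theory of Berge [4] and of Fulkerson, Hoffman and Oppenheim [11]. The second goes back to Bartholdi, Orlin and Ratliff [2], and is only a sufficient condition. This raises a question: *for which matrices is one integrality constraint on $x$ enough?*

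We answer it for every constraint $wx\in\mathbb Z$ with $w\in\mathbb Z^N$ (Theorem 3.4). Whenever such a constraint is insufficient, it already fails on an odd hole with at most one further column, or on a tripod, which is a tree with one further row containing three ones. For $w=0$ this is the classical theorem on balanced matrices. For $w=\mathbf 1$, the choice made in [15], the condition is combinatorial (Theorem 4.1) and can be recognized in polynomial time (Theorem 5.1).

Few integrality constraints are known to suffice in several other settings. For circular ones matrices, the hyperplanes $\sum_jx_j=k$ cut the packing and covering relaxations in integral polytopes; see Eisenbrand et al. [10] and Bianchi et al. [5]. Gijswijt [12] studied the larger class of nearly totally unimodular matrices. Paat, Schlöter and Weismantel [14] bound the number of integrality constraints needed in terms of subdeterminants.

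The closest work is that of Bader et al. [1]. They show that $d$ integrality constraints suffice for a matrix of *affine TU-dimension* $d$, where $d=1$ gives Gijswijt's class. They also prove a converse, assuming that all slices are integral for all integer right-hand sides. Our setting differs in two respects. First, the right-hand sides are 0-1 vectors, so that balancedness takes the place of total unimodularity. Second, we ask only that the reformulation be correct, and allow its slices to have fractional vertices. The class we obtain has unbounded affine TU-dimension, even among its unbalanced members (Proposition 4.3). We know of no earlier characterization in this setting.

Section 2 states the model and reduces its correctness to a polyhedral property. Section 3 contains the main theorem and its counterpart for packing. Section 4 treats $w=\mathbf 1$, Sect. 5 gives the recognition algorithm, and Sect. 6 lists what remains open.

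## 2 MIP formulation

Let $F(z)=\mathbb P(\xi\le z)$. In [15] the condition $F(z)\ge p$ on a binary vector $z$ is expressed by linear inequalities with auxiliary continuous variables. Their form does not matter here. For $w\in\mathbb Z^N$ consider

$$
\begin{array}{ll}
\min & cx\\
\text{s.t.} & Ax\ge z,\quad F(z)\ge p,\quad z\in\{0,1\}^M,\\
& wx=y,\quad y\in\mathbb Z,\quad 0\le x\le 1 .
\end{array}\tag{MIP$_w$}
$$

The choices $w=0$ and $w=\mathbf 1$ give the models (R1) and (2.3) of [15].

We call $w_j$ the *weight* of column $j$. For a set $S$ we write $w(S)=\sum_{j\in S}w_j$, and $\mathbf 1_S$ is its incidence vector. A column *covers* the rows in which it has a one. Submatrices are taken up to permutations of rows and columns, and their columns keep their weights. For a submatrix $B$ with $n$ columns, put

$$Q(B)=\{x\in[0,1]^n\mid Bx\ge\mathbf 1\},\qquad \Pi(B)=\{x\in[0,1]^n\mid Bx=\mathbf 1\}.$$

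The binary points of $Q(B)$ are the *covers* of $B$, and $Q_I(B)$ is their convex hull.

**Definition 2.1** A point $x\in Q(B)\setminus Q_I(B)$ with $wx\in\mathbb Z$ is a *spurious point* of $B$. The pair $(A,w)$ is *exact* if no submatrix of $A$ has a spurious point.

**Proposition 2.2** *The problems* (MIP$_w$) *and* (PSC) *have the same optimal value for all $c$, $F$ and $p$ if and only if $(A,w)$ is exact.*

*Proof* A solution $x$ of (PSC) gives a solution of (MIP$_w$) with $z=\min(Ax,\mathbf 1)$. Suppose that $(A,w)$ is exact, and let $(x,z,y)$ be feasible for (MIP$_w$). Then $x$ is a convex combination of covers of the rows with $z_i=1$. Each of these covers is feasible for (PSC), and one of them costs at most $cx$.

Now suppose that a submatrix with row set $R$ has a spurious point. Padding it with zeros gives a spurious point $x$ of the matrix $A_R$ formed by the full rows in $R$. Choose $c$ with $cx<\min\{cx'\mid x'\in Q_I(A_R)\}$, let $\xi=\mathbf 1_R$ with probability one, and let $p=1$. The two optimal values then differ. □

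The following observation will be used repeatedly. Let $T$ consist of rows of $B$, and let $x\in Q_I(B)$ satisfy $Tx=\mathbf 1$. Then every cover used in a convex representation of $x$ lies in $\Pi(T)$. In particular:

(∗) *If $\Pi(T)$ is a segment containing a fractional point of $Q_I(B)$, then both ends of the segment are covers of $B$.*

## 3 Odd holes and tripods

We identify a graph with its incidence matrix, whose rows are the edges and whose columns are the vertices. An *odd hole* is a submatrix that is a cycle of odd length. A matrix is *balanced* if it has no odd hole.

**Definition 3.1** A *closed tree* is a submatrix consisting of a tree on its columns and one further row, the *closing row*. This row has at least two ones, all in the same colour class $V^+$ of the tree. The columns covering it are the *terminals*. If $V^-$ is the other colour class, the *imbalance* is $D=w(V^+)-w(V^-)$. A *tripod* is a closed tree that has exactly three terminals and in which every leaf is a terminal.

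An odd hole, with any of its rows as the closing row, is a closed tree whose tree is a path. The smallest tripod is Lehman's degenerate projective plane [13],

$$J_3=\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\\0&1&1&1\end{pmatrix}.$$

Two families of points will be needed. If $T$ is a tree with colour classes $V^+$ and $V^-$, then $\Pi(T)$ consists of the points

$$x=\theta\,\mathbf 1_{V^+}+(1-\theta)\,\mathbf 1_{V^-}\quad(0\le\theta\le1),\qquad\text{with}\quad wx=w(V^-)+\theta D. \tag{3.1}$$

Next let $H$ be an odd hole, $w_H$ the row vector of its weights, and $w(H)$ their sum. The column of $H^{-1}$ indexed by a row $r$ has entries $\frac12,-\frac12,\dots,\frac12$ along the path $H-r$. Let $j$ be a column of $A$ outside $H$, let $g$ be its restriction to the rows of $H$, and put $\delta=H^{-1}g$. The solutions of $[H\ g]\,x=\mathbf 1$ are

$$x=\left(\tfrac12\mathbf 1-t\delta,\ t\right)\quad(t\in\mathbb R),\qquad\text{with}\quad wx=\tfrac12w(H)+t\,(w_j-w_H\delta). \tag{3.2}$$

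If $g\ne0$, then two entries of $\delta$ add up to 1, so $\|\delta\|_\infty\ge\frac12$.

Consider the following conditions on $(A,w)$.

- **(C1)** Every odd hole has imbalance $\pm1$, for every choice of its closing row.
- **(C2)** For every odd hole $H$ and every column $j$ outside $H$, $\ |w_j-w_H\delta|\le\|\delta\|_\infty$.
- **(C3)** Every tripod has imbalance $\pm1$.

Condition (C1) implies that $w(H)$ is odd for every odd hole $H$. The first lemma extends the conditions to all closed trees.

**Lemma 3.2** *Assume* (C1) *and* (C2). *A closed tree with $q$ terminals has $1\le|D|\le q-1$. If* (C3) *also holds, then $|D|=1$.*

*Proof* A *link* is a path of the tree that joins two terminals and has no terminal inside. A link $P$ has even length, so it forms an odd hole with the closing row. Let $\sigma_P=\pm1$ be the imbalance of this hole.

Apply (C2) to this hole and a vertex $j\notin P$. If $j$ is not a terminal, then $g=0$, so $w_j=0$. If $j$ is a terminal, then $g$ is the unit vector of the closing row. Thus $|w_j-\sigma_P/2|\le\frac12$, that is, $w_j\in\{0,\sigma_P\}$. It follows that any subtree $T'\supseteq P$, together with the closing row, has imbalance

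$$\sigma_P\,\bigl(1+|\{\text{terminals } j \text{ of } T' \mid j\notin P,\ w_j\neq0\}|\bigr). \tag{3.3}$$

This proves the first assertion.

Suppose that $|D|\ge2$, and fix a link $P_0$. By (3.3), some terminal $v\notin P_0$ has $w_v\ne0$. The graph on the terminals whose edges are the links is connected. In it, take a shortest path from $v$ to the set of ends of $P_0$, and extend it by the edge $P_0$. The result is a path with at least three vertices, say $v,v',v'',\dots$.

The union of the links $vv'$ and $v'v''$ contains exactly three terminals, and all its leaves are terminals. With the closing row it is a tripod. By (3.3), applied to the link $v'v''$, its imbalance is $\pm2$. Hence (C3) fails. □

**Lemma 3.3** *Suppose that $\Pi(B)$ has dimension two, and that some $x$ with $0<x_j<1$ for all $j$ is a convex combination of binary points of $\Pi(B)$. Then all vertices of $\Pi(B)$ are binary.*

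*Proof* By Carathéodory's theorem, $x$ is a convex combination of two or three affinely independent binary points of $\Pi(B)$.

If there are two, they are complementary, and every row of $B$ has exactly one 1 in the support of each. So $B$ is a bipartite graph, and is totally unimodular.

If there are three, let $\lambda_1+\lambda_2+\lambda_3=1$ be the barycentric coordinates they define on the plane of $\Pi(B)$. No coordinate of the cube is constant on the three points. On this plane, therefore, each coordinate equals $\lambda_k$ or $1-\lambda_k$ for some $k$. Hence $\Pi(B)$ is cut out of the plane by constraints of the form $0\le\lambda_k\le1$. At a vertex two of the $\lambda_k$ are integers, so all three are, and the vertex is integral. □

We can now prove the main result. Deleting one row from a smallest counterexample is a familiar device for balanced matrices [7,9]. There it leaves a segment. Here it leaves a polygon, which Lemma 3.3 controls.

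**Theorem 3.4** *Let $A$ be a 0-1 matrix and $w\in\mathbb Z^N$. Then $(A,w)$ is exact if and only if* (C1), (C2) *and* (C3) *hold.*

*Proof* *Necessity.* Suppose that a closed tree has imbalance $D\ne\pm1$. In (3.1) take $\theta=\frac12$ if $D=0$, and $\theta=1-1/|D|$ otherwise. Then $wx\in\mathbb Z$, and $x$ satisfies the closing row because $\theta\ge\frac12$. The end $\mathbf 1_{V^-}$ of the segment is not a cover, so $x$ is spurious by (∗). This proves (C1) and (C3).

Suppose that (C1) holds and that $\rho=w_j-w_H\delta$ satisfies $|\rho|>\|\delta\|_\infty$. Then $|\rho|>\frac12$, since either $\|\delta\|_\infty\ge\frac12$, or $g=0$ and $\rho$ is a nonzero integer. In (3.2) take $t=1/(2|\rho|)$. All coordinates of $x$ lie strictly between 0 and 1, and $wx=\frac12w(H)\pm\frac12$ is an integer. The segment $\Pi([H\ g])$ has the fractional end $(\frac12\mathbf 1,0)$, so $x$ is spurious by (∗). This proves (C2).

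*Sufficiency.* Assume the three conditions, and suppose that some submatrix has a spurious point. Choose such a submatrix $B$ with the least total number of rows and columns, and let it have $n$ columns.

Every spurious point $x$ of $B$ satisfies $0<x_j<1$ for all $j$. Indeed, if $x_j=0$ we could delete column $j$, and if $x_j=1$ we could delete column $j$ and the rows it covers. In either case the rest of $x$ would be spurious for the smaller matrix.

Some slice $\{x\in Q(B)\mid wx=k\}$, $k\in\mathbb Z$, is not contained in $Q_I(B)$. It therefore has a spurious vertex $x$. No bound is tight at $x$, so there is a matrix $T$ of $n-1$ linearly independent rows of $B$ with $Tx=\mathbf 1$. The set $\Pi(T)$ is a segment with $x$ in its relative interior.

*Case 1: both ends of $\Pi(T)$ are binary.* All coordinates of $x$ are fractional, so the ends are complementary, say $\mathbf 1_{V^+}$ and $\mathbf 1_{V^-}$. Each row of $T$ has exactly one 1 in $V^+$ and one in $V^-$. Thus $T$ is a bipartite graph on $n$ vertices with $n-1$ linearly independent edges, that is, a tree.

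Since $x\notin Q_I(B)$, one of the ends, say $\mathbf 1_{V^-}$, fails to cover some row $r$ of $B$. All ones of $r$ lie in $V^+$. There are at least two of them, because $rx\ge1$. So $T$ and $r$ form a closed tree, and $|D|=1$ by Lemma 3.2. As $0<\theta<1$, formula (3.1) gives $wx\notin\mathbb Z$, a contradiction.

*Case 2: an end $u$ of $\Pi(T)$ is fractional.* By (∗), $x$ is spurious for $T$, so $B=T$ by minimality. Moreover $B$ has at least two rows, since for $n\le2$ both ends would be binary. Let $U=\{j\mid 0<u_j<1\}$.

Fix a row $i$, and let $B^i$ be $B$ without this row. By minimality $x\in Q_I(B^i)$, so $x$ is a convex combination of binary points of $\Pi(B^i)$. This polytope has dimension two, and by Lemma 3.3 its vertices are binary.

Being an end of $\Pi(B)$, the point $u$ has a coordinate equal to 0 or 1, whereas $x$ has none. So $u$ lies on the boundary of the polygon $\Pi(B^i)$, strictly between two binary vertices $u'$ and $u''$. These agree with $u$ outside $U$ and are complementary on $U$. Every row of $B^i$ has exactly one 1 in the support of $u'$ and one in the support of $u''$. Hence it has either no 1 in $U$ or exactly two, one on each side of the partition of $U$ defined by $u'$ and $u''$.

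This holds for every $i$, and $B$ has at least two rows. So every row of $B$ has zero or two ones in $U$. The rows with two ones form a multigraph $G$ on $U$, and deleting any row of $B$ makes $G$ bipartite.

But $G$ is not bipartite. Otherwise the $\pm1$ vector of a bipartition, extended by zeros, would lie in the kernel of $B$, and $u$ would not be an end of $\Pi(B)$. So $G$ has an odd cycle, and this cycle must use all $n-1$ rows of $B$. Consequently $B=[H\ g]$, where $H$ is an odd hole and $g$ is one further column.

Now $x$ has the form (3.2) with $t>0$. Since no bound is tight, $t\|\delta\|_\infty<\frac12$. By (C2),

$$\left|wx-\tfrac12w(H)\right|\le t\,\|\delta\|_\infty<\tfrac12 .$$

As $w(H)$ is odd, $wx\notin\mathbb Z$. This contradiction completes the proof. □

We add three remarks. First, none of the conditions follows from the other two. A triangle with weights $(3,0,0)$ violates only (C1). With unit weights, a triangle with a zero column violates only (C2), and $J_3$ violates only (C3).

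Second, an exact $w$ has small entries unless $A$ is balanced. By (C1) the entries of $w_HH^{-1}$ are $\pm\frac12$, so $|w_j|\le1$ on every odd hole. By (C2), any other column covering $s$ rows of an odd hole has $|w_j|\le s$.

Third, for an exact pair and a fixed $z$, the optimal value is found by three linear programs, as in the circular case [2]. The optimal value of the slice $wx=y$ is convex in $y$. It is therefore enough to solve the relaxation and round its value of $y$ in both directions.

As an illustration, take the five-cycle used as an example in [15], and add a sixth column covering all rows:

$$x_i+x_{i'}+x_6\ge\xi_i\qquad\text{for }(i,i')=(1,2),(2,3),(3,4),(4,5),(5,1).$$

The five-cycle is the only odd hole. There is no tripod, since a tripod contains at least two odd holes. Give the first five columns weight one. Then (C1) holds, and (C2) reads $|w_6-\frac52|\le\frac12$. So $x_1+\dots+x_5+2x_6$ is a correct choice of integer variable, and $x_1+\dots+x_6$ is not. Indeed, for $\xi=\mathbf 1$ and $c=(2,2,2,2,2,6)$ the optimum is 6, while the point $\frac13\mathbf 1$ has sum 2 and cost $16/3$.

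For balanced matrices, covering and packing lead to the same class. With one integrality constraint they differ, and the tripods account for the whole difference.

**Proposition 3.5** *Define exactness with $Bx\le\mathbf 1$ in place of $Bx\ge\mathbf 1$. Then $(A,w)$ is exact in this sense if and only if* (C1) *and* (C2) *hold.*

*Proof* Observation (∗) holds for packings as well. If an odd hole has imbalance $D\ne\pm1$, take $\theta=\frac12$ in (3.1) when $D=0$, and $\theta=1/|D|$ otherwise. The point is feasible and the end $\mathbf 1_{V^+}$ is not, so the point is spurious. The proof that (C2) is necessary used only equations, and is unchanged.

For sufficiency choose $B$ as before. A spurious point has no zero coordinate. If $x_j=1$, the rows covered by $j$ therefore contain no other ones, and they can be deleted together with $j$. So all coordinates are again fractional, and we choose $x$ and $T$ as before. Case 2 did not use (C3) and is unchanged.

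In Case 1, one end, say $\mathbf 1_{V^+}$, violates a row $r$. So $r$ has $q\ge2$ ones in $V^+$. From $rx\le1$ it follows that $r$ has no 1 in $V^-$ and that $\theta\le1/q$. The first part of Lemma 3.2 gives $0<\theta|D|<1$, so $wx\notin\mathbb Z$. □

## 4 The cardinality variable

We return to covering and take $w=\mathbf 1$. In view of Proposition 2.2, the next theorem determines all matrices for which model (2.3) of [15] is correct.

**Theorem 4.1** *The pair $(A,\mathbf 1)$ is exact if and only if*

1. *every column of $A$ covers at least one and at most three rows of every odd hole, and*
2. *$J_3$ is not a submatrix of $A$.*

*Proof* Condition (C1) always holds for $w=\mathbf 1$. A column of an odd hole $H$ covers two of its rows. If a column $j$ outside $H$ covers $s$ of them, then $w_H\delta=s/2$, and (C2) becomes

$$|1-s/2|\le\|\delta\|_\infty. \tag{4.1}$$

Assume statements 1 and 2. Then (4.1) holds, because its left side is at most $\frac12$ and $g\ne0$.

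Suppose that there is a tripod. Each of its non-terminals lies on every link, since otherwise it would cover no row of the odd hole formed by that link. If some terminal is not a leaf, the tree is a path made of two links with disjoint nonempty interiors, which is impossible. So the tree has three leaves. Its three links share only the branch vertex, which is then the only non-terminal. The tripod is thus $J_3$, contrary to statement 2. Hence (C3) holds vacuously, and Theorem 3.4 gives exactness.

Conversely, let $(A,\mathbf 1)$ be exact. The tripod $J_3$ has imbalance 2, so it does not occur. Inequality (4.1) excludes $s=0$ for every odd hole.

Suppose that a column $j$ covers $s\ge4$ rows of an odd hole $H$. Label its columns $v_i$ and its rows $e_i=v_iv_{i+1}$ cyclically. Let $e_a$ and $e_b$, $a<b$, be successive rows covered by $j$. If $b-a$ is even, then the rows $e_a,\dots,e_b$ and the columns $j,v_{a+1},\dots,v_b$ form an odd hole. Since $s\ge4$, the rows $e_{b+1}$ and $e_{b+2}$ are not in it. So $v_{b+2}$ covers none of its rows, which has just been excluded.

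Hence every run $v_{a+1},\dots,v_b$ has an odd number of vertices. Assigning $\frac12,-\frac12,\dots,\frac12$ along each run solves $H\delta=g$. Thus $\|\delta\|_\infty=\frac12<s/2-1$, contrary to (4.1). □

The numbers one and three have a simple meaning for a circular ones matrix. The columns of an odd hole cut the circle into gaps, and each row of the hole is an arc spanning one gap. A column inside a gap covers that row, and possibly its two neighbours. Also $J_3$ cannot occur, because its first column would need three neighbours on the circle. This recovers [15, Proposition 2.4].

For circular ones matrices the slices are themselves integral [5, Lemma 3.1]. We can also say exactly when this stronger property holds. A *claw* is a submatrix equal to the first three rows of $J_3$. Claws play a similar role for slices of stable set polytopes, as Calvillo [6] showed.

**Proposition 4.2** *All vertices of $\{x\in Q(B)\mid\sum_jx_j=k\}$ are binary, for all submatrices $B$ and integers $k$, if and only if $A$ contains neither a claw nor a submatrix $[H\ 0]$ with $H$ an odd hole.*

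*Proof* For each of the two excluded matrices, $\frac12\mathbf 1$ is a vertex of a slice.

Suppose that neither occurs. Then $J_3$ does not occur. If a column $j$ covered four rows of an odd hole, we could choose three of them that are not three consecutive edges. Each of these has an end lying on neither of the other two, and these ends form a claw with $j$. So $(A,\mathbf 1)$ is exact by Theorem 4.1.

Let $x$ be a fractional vertex of a slice. After deleting columns and rows as in the proof of Theorem 3.4, we may assume that all its coordinates are fractional. Choose $T$ as in that proof. By exactness and (∗), both ends of $\Pi(T)$ are covers of $B$. As in Case 1, $T$ is a tree. It has no claw, so it is a path, and $|D|\le1$ in (3.1). If $|D|=1$, then $\sum_jx_j$ is not an integer. If $D=0$, both ends lie in the slice, and $x$ is not a vertex. □

Finally we show that Theorem 4.1 reaches matrices covered neither by balancedness nor by [1]. We use the following consequence of [1, Theorem 2]. If $A$ has affine TU-dimension $d$, then there is $W\in\mathbb Z^{d\times N}$ such that $\operatorname{conv}\{x\in[0,1]^N\mid Ax\le b,\ Wx\in\mathbb Z^d\}$ is integral for every integer vector $b$.

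**Proposition 4.3** *For every $k\ge1$ there is a matrix $A$ with $12k$ columns such that $(A,\mathbf 1)$ is exact, the affine TU-dimension of $A$ is at least $3k$, and $A$ stays unbalanced when fewer than $4k$ columns are deleted.*

*Proof* Let $B_0$ be a claw with a row of four ones added. It is balanced and nonsingular. Form the block diagonal matrix with $3k$ blocks $B_0$, and divide its columns into three groups of $k$ blocks. For each pair of groups add a *long row*, the incidence vector of their union. One column from each group gives a triangle on the long rows, which proves the last assertion.

Suppose that an odd hole contains a row of some block. The block is balanced, so one of its rows is adjacent in the hole to a long row. That long row has ones in the whole block, so the hole has two equal rows, which is impossible. Hence the rows of any odd hole are the three long rows, and every column covers two of them. The matrix $J_3$ has odd holes on different sets of rows, so it does not occur. By Theorem 4.1, $(A,\mathbf 1)$ is exact.

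Let $W$ be an integer matrix with fewer than $3k$ rows. By linear dependence modulo 2, there is a nonempty union $S$ of blocks with $W\mathbf 1_S$ even. For $\bar x=\frac12\mathbf 1_S$, both $W\bar x$ and $b=A\bar x$ are integral. Since $A$ has full column rank, $\bar x$ is a vertex of $\{x\in[0,1]^N\mid Ax\le b\}$. It is therefore a fractional vertex of the convex hull above. □

## 5 Recognition

A matrix may have exponentially many odd holes, so Theorem 4.1 does not immediately give a test. We rely on the theorem of Conforti, Cornuéjols and Rao [8] that balancedness of a 0-1 matrix can be decided in polynomial time; see also Zambelli [16]. That algorithm does not look for holes through prescribed rows. However, once every column is known to meet every odd hole, a few deletions force all remaining odd holes through the rows we want.

**Theorem 5.1** *Whether $(A,\mathbf 1)$ is exact can be decided in polynomial time.*

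*Proof* First search the $4\times4$ submatrices for $J_3$. Next, for each column $j$, test whether the rows not covered by $j$ form a balanced matrix. If $J_3$ is found or one of these tests fails, the pair is not exact by Theorem 4.1. Otherwise every column covers a row of every odd hole. It remains to decide whether some odd hole contains four rows covered by a common column.

Enumerate all choices of four distinct rows $e_1,\dots,e_4$ covered by a common column, together with rows $f_k$ and columns $u_k,v_k$ for $k=1,\dots,4$. For each choice form a submatrix $A'$ by deleting, for every $k$,

- the rows covered by $u_k$, except $e_k$ and $f_k$;
- the columns covering $f_k$, except $u_k$ and $v_k$.

We claim that a hole of the required kind exists if and only if some $A'$ is unbalanced.

Let $H$ be an odd hole containing $e_1,\dots,e_4$. Choose $u_k,f_k,v_k$ so that $e_k,u_k,f_k,v_k$ follow each other along $H$. No row or column of $H$ is deleted, so $A'$ is unbalanced.

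Conversely, let $H$ be an odd hole of some $A'$, and fix $k$. In $A$, the column $u_k$ covers a row of $H$, and this row can only be $e_k$ or $f_k$. If it is $f_k$, then the two columns of $H$ covering it are $u_k$ and $v_k$. So $u_k$ is a column of $H$, and its two rows in $H$ are $e_k$ and $f_k$. In either case $e_k$ is a row of $H$, which proves the claim.

In all, $O(|M|^8|N|^8)$ balancedness tests are made. □

## 6 Concluding remarks

The two simplifications of (PSC) noted in [15], for balanced and for circular ones matrices, are cases of one theorem. A single constraint $wx\in\mathbb Z$ can replace the integrality of $x$ for all costs, distributions and reliability levels exactly when it does so on odd holes with at most one further column and on tripods. Since exactness is a property of $A$ and $w$ alone, the result applies equally to deterministic covering of arbitrary subsets of the rows.

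Three questions remain open. Our recognition algorithm treats only $w=\mathbf 1$, and we do not know whether (C1)–(C3) can be tested in polynomial time for a general $w$. Nor do we know how to decide efficiently whether a given matrix admits some exact $w$. Finally, the proof of Theorem 3.4 depends on the planar Lemma 3.3, so a characterization for two or more integrality constraints will need a different argument.
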